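# Pattern-Adaptive Classification in Polynomial Time at Inverse-Polylogarithmic Missing Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**—When features are missing in both training and test data, every missingness pattern has its own best linear classifier, and most patterns never appear in training. We give a polynomial-time algorithm that competes with this exponentially large family, for the hinge or logistic loss and any data distribution on the unit ball. Entries are missing independently and completely at random, at a known rate $q$. The benchmark is an oracle that knows the distribution and chooses a separate classifier of norm at most $B$ for every pattern, but faces a larger missing rate $\delta$. If $q\le c\epsilon^3\delta^2/\log^4(16B/\epsilon)$, our clipped predictor comes within $\epsilon$ of the oracle's risk. It uses $\mathrm{poly}(B/\epsilon)$ records, independently of the dimension $d$, and $d^2\,\mathrm{poly}(B/\epsilon)$ operations. The model is a stack of mask-dependent affine layers. Training relies on a signed construction that makes one incomplete record act as several independently masked copies of itself. In the same regime, weights given by polynomials of any fixed degree in the mask can do asymptotically no better than guessing.

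**Index Terms**—Missingness patterns, adaptive learning, incomplete data classification, polynomial-time learning, hypercontractivity.

## 1 Introduction

Classifiers are often applied to records with missing entries. The right weight for a feature then depends on which other features are present. A measurement may be useful only beside a second one that cancels its noise, and a third may have to take over when the second is absent.

Gong et al. [1] describe this as competition between missingness patterns. They generate the weight vector from the mask through a low-rank affine dictionary. Polynomial dictionaries [2] and NeuMiss networks [3] share information across patterns in related ways. These works leave open whether an efficient learner can match a separately optimized classifier for every pattern without a model of the data.

The question is hardest when the margin $1/B$ is small. Zero-filling can move a score by about $B\sqrt q$, so its error is negligible in general only if the missing rate $q$ is polynomially small in $B$. Training directly for a test pattern also fails, because almost no training record contains all of that pattern's features. Our contributions are as follows.

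- We give a distribution-free, polynomial-time learner for missing rates that are only **polylogarithmically** small in $B$. It matches the pattern-by-pattern oracle at a larger missing rate $\delta$, under independent missingness completely at random (Theorem 4.3). For $B=\mathrm{poly}(d)$ and fixed $\epsilon,\delta$, each record may lack $d/\mathrm{polylog}(d)$ entries.
- We show how to estimate a product of $k$ mask-averaged statistics of a record from a single masked copy, whose missing odds are $k^2$ times smaller (Lemma 5.3).
- We prove that dictionaries of fixed degree, including that of [1], cannot give this guarantee (Proposition 6.1).

The result does not match the oracle at the learner's own missing rate, and it does not reach a constant missing rate independent of $B$. The polynomials are large, and we do not claim practical efficiency.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 proves the risk bound, using the training guarantee of Section 5. Section 6 gives the separation, and Section 7 concludes.

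## 2 Related Work

### 2.1 Learning After Imputation

Imputation followed by a universally consistent learner is asymptotically optimal for almost every imputation function [4], but this gives no polynomial rate. Rostamizadeh et al. [5] learn a linear imputation and a predictor jointly, and compete with that restricted class. Shivaswamy et al. [6] require the mean score to exceed a multiple of its standard deviation over the uncertain entries. Our objective has this form, with the deviation taken over masks. Genans and Scornet [7] reduce the bias of imputed gradients by deleting further entries and extrapolating in the missing rate. We extrapolate in the correlation between copies of a record.

### 2.2 Learning with Incomplete Data

For squared loss, Ayme et al. [8] give a pattern-by-pattern bound that is small only when few patterns carry most of the probability. For classification, Reyero Lobo et al. [9] obtain polynomial rates for Gaussian classes with known covariance. Hazan et al. [10] allow arbitrary patterns, but need low-rank data and a regularity condition that governs the degree of their kernel. Choudhury et al. [11] estimate the parameter of a well-specified logistic model.

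The closest distribution-free result is by Kou, Wang and Meka [12]. At any fixed erasure rate, learning margin-$1/B$ halfspaces for complete test inputs takes $\exp(\Theta(\min\{d,\sqrt B\}))$ records. Our benchmark must itself survive deletions, and our rate decreases slowly with $B$. To our knowledge, no earlier distribution-free result gives polynomial time at these rates.

Comparison with a perturbed benchmark follows smoothed agnostic learning [13], [14], where the usual tool is low-degree polynomial regression. Our copying construction is a signed analogue of data fission [15]. Analytic continuation was used to undo erasures in population recovery [16].

## 3 Missingness-Pattern Adaptive Model

TABLE 1: Main symbols.

| Symbol | Meaning |
|---|---|
| $\mathbf m,\mathbf s$ | masks in $\{0,1\}^d$, with 1 for an observed entry |
| $\mu_p$ | law of a mask whose entries are missing independently with probability $p$ |
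| $q,\ \theta,\ \delta$ | missing rates of the data, the model and the oracle |
| $\mathbf z$ | signed example $y\mathbf x$ |
| $B,\ \epsilon,\ L$ | norm bound, accuracy, and $\log(16B/\epsilon)$ |

### 3.1 Linear Model

Let $(\mathbf x,y)$ have any distribution with $\|\mathbf x\|\le1$ and $y\in\{\pm1\}$. A training record is an independent copy of $(\mathbf m,\mathbf m\odot\mathbf x,y)$, where $\mathbf m\sim\mu_q$ is independent of $(\mathbf x,y)$ and $q$ is known. Fix $B\ge1$ and $\epsilon,\delta\in(0,1/2]$.

The loss $\ell(t)$ is $(1-t)_+$ or $\log(1+e^{-t})$. Both are convex, nonincreasing, nonnegative and 1-Lipschitz, with $\ell(0)\le1$ and $\ell(t)\ge-t$.

A *rule* assigns to each mask $\mathbf s$ a vector $v(\mathbf s)$ that is supported on $\mathbf s$ and has norm at most $B$. The oracle risk is

$$\mathrm{OPT}(\delta)=\min_{\text{rules }v}\ \mathbb E_{\mathbf s\sim\mu_\delta}\,\mathbb E_{\mathbf z}\,\ell(\langle v(\mathbf s),\mathbf z\rangle)\le1. \tag{1}$$

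The minimum imposes no relation between different patterns.

To *thin* a mask from rate $p$ to rate $p'\ge p$ is to keep each observed entry independently with probability $(1-p')/(1-p)$. This turns $\mu_p$ into $\mu_{p'}$. Known unequal rates below $q$ can be equalized in the same way.

Let $\Pi$ be projection onto the ball of radius $B$. Our model is

$$v_1=0,\qquad v_{t+1}(\mathbf s)=\Pi\big(\mathbf s\odot(W_tv_t(\mathbf s)+\mathbf c_t)\big),\qquad \hat v=\frac1T\sum_{t=1}^Tv_t. \tag{2}$$

Without $\Pi$, two layers express the affine dictionary of [1]. Repeated multiplication by the mask is the NeuMiss architecture [3]. The model operates at a rate $\theta>q$, and the deployed weights are

$$\hat w(\mathbf m)=\frac1{n_0}\sum_{i=1}^{n_0}\hat v(\mathbf m\odot\mathbf e^i). \tag{3}$$

The $\mathbf e^i$ are independent masks, drawn once, that thin rate $q$ to rate $\theta$. The number $n_0$ is fixed in (8) and exceeds $16(L+1)/\epsilon$. We predict with $\langle\hat w(\mathbf m),\mathbf x\rangle$ clipped to $[-L,L]$, and write $\mathcal R(\hat w)$ for the expected loss on a new incomplete record.

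For a rule $v$ and a fixed $\mathbf z$, put $F(\mathbf s)=\langle v(\mathbf s),\mathbf z\rangle$. Let $\bar F$ and $\mathrm{sd}\,F$ be its mean and standard deviation under $\mu_\theta$. Our objective is

$$J_\lambda(v)=\mathbb E_{\mathbf z}\,\ell(\bar F-\lambda\,\mathrm{sd}\,F),\qquad\lambda\ge0. \tag{4}$$

It is convex in $v$, because the argument of $\ell$ is concave in $v$.

### 3.2 Extension to Non-linear Features

One may replace $\mathbf x$ by a finite feature vector of norm at most 1 in which each feature reads at most $1/(4\theta)$ attributes. This covers intercepts, additive models and low-order interactions. Multiplication by a mask then sets the unavailable features to zero.

The proofs in Sections 4 and 5 are unchanged. They use only that availability is monotone in the mask, and that any two features are available together with probability at least $1/2$ at rates below $\theta$. The running time then depends on the number of features.

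## 4 Generalization Error Bound Analysis

The main point of this section is that thinning makes the oracle's score nearly independent of the mask, relative to the size of that score. We use the following case of the General Hypercontractivity Theorem [17, Ch. 10]. Here $\hat f(I)$ denotes a coefficient in the orthonormal product basis.

**Lemma 4.1.** Let $0<p\le1/2$, $0<t<1$ and $\rho^2\le tp$. Every real function $f$ on $(\{0,1\}^d,\mu_p)$ satisfies $\sum_I\rho^{2|I|}\hat f(I)^2\le\|f\|_{1+t}^2$.

**Lemma 4.2.** Let $0\le p<p'\le1/2$, let $\mathbf m\sim\mu_p$, and let $\mathbf s$ be its thinning to rate $p'$. Write $\tilde f=\mathbb E[f(\mathbf s)\mid\mathbf m]$, and let $h$ take values in $[1,R]$.

1. The average $f_n$ of $f$ over $n$ independent thinnings of $\mathbf m$ satisfies $\mathbb E(f_n-\mathbb Ef)^2\le(p/p'+1/n)\operatorname{Var}f$.
2. If $p<p'^2$, then $\operatorname{Var}\tilde h\le(R^{2p/p'^2}-1)(\mathbb Eh)^2$.
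3. $\mathbb E|\tilde h-\mathbb Eh|\le2\sqrt{(p/p')\log R}\;\mathbb Eh$.

*Proof:* The case $p=0$ is immediate. Otherwise, conditional expectation maps each standardized entry of $\mathbf s$ to $\rho$ times that of $\mathbf m$, where

$$\rho^2=\frac{p(1-p')}{p'(1-p)}\le\frac p{p'}.$$

Hence $\mathbb E\tilde f^2=\sum_I\rho^{2|I|}\hat f(I)^2$. This gives $\operatorname{Var}\tilde f\le(p/p')\operatorname{Var}f$. Sampling adds at most $\operatorname{Var}f/n$, which proves part 1.

For part 2, apply Lemma 4.1 under $\mu_{p'}$ with $t=p/p'^2$. Since $\mathbb Eh\ge1$, we have $\mathbb Eh^{1+t}\le R^t(\mathbb Eh)^{1+t}$. Thus $\mathbb E\tilde h^2\le R^{2t}(\mathbb Eh)^2$.

Part 3 is a standard entropy argument. Put $K=\lfloor p'/p\rfloor\ge p'/(2p)$. Write $\mathbf s$ as the entrywise product of $K$ independent $\mu_p$ masks and one further independent mask. Tilt their joint law by $h(\mathbf s)/\mathbb Eh$. The relative entropy of this tilt is at most $\log R$.

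Relative entropy to a product law is superadditive. Each of the $K$ identical marginals therefore has relative entropy at most $(\log R)/K$. Its density is $\tilde h/\mathbb Eh$, so Pinsker's inequality gives the claim. □

**Theorem 4.3.** There is an absolute constant $c>0$ with the following property. In the setting of Section 3.1, suppose

$$q\le c\,\epsilon^3\delta^2/L^4.$$

Run Algorithm 1 with $\theta=\eta^2\delta^2/(4L)$, where $\eta=\epsilon/448$. It uses $(B/\epsilon)^{O(1)}$ records and $d^2(B/\epsilon)^{O(1)}$ arithmetic operations, and

$$\mathbb E\,\mathcal R(\hat w)\le\mathrm{OPT}(\delta)+\epsilon.$$

*Proof:* Let $v^*$ attain (1). Define $u(\mathbf s)$ as the expectation of $v^*$ over a thinning of $\mathbf s$ from rate $\theta$ to rate $\delta$. Then $u$ is a rule.

Fix $\mathbf z$. Let $f=\langle v^*(\cdot),\mathbf z\rangle$ under $\mu_\delta$ and $g=\langle u(\cdot),\mathbf z\rangle$ under $\mu_\theta$. Write $f=(1+f_+)-(1+f_-)$. Both terms lie in $[1,e^L]$, and $e^{\eta^2/2}-1\le\eta^2$. Lemma 4.2(2) gives

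$$\bar g=\mathbb Ef,\qquad \mathrm{sd}\,g\le\eta\,(2+\mathbb E|f|).$$

Put $\kappa=28\eta=\epsilon/16$. Jensen's inequality gives

$$\ell(\bar g-28\,\mathrm{sd}\,g)\le\mathbb E\,\ell(f-\kappa|f|)+2\kappa.$$

For $f\ge0$, convexity gives $\ell((1-\kappa)f)\le\ell(f)+\kappa$. For $f<0$, we have $\ell((1+\kappa)f)\le\ell(f)+\kappa|f|\le(1+\kappa)\ell(f)$. Averaging over $\mathbf z$,

$$J_{28}(u)\le(1+\kappa)\mathrm{OPT}(\delta)+3\kappa\le\mathrm{OPT}(\delta)+\epsilon/4. \tag{5}$$

For small enough $c$, Theorem 5.1 below applies. It gives the stated resource bounds and

$$\mathbb EJ_1(\hat v)\le J_{28}(u)+\epsilon/2. \tag{6}$$

Now fix $\hat v$ and $\mathbf z$, and let $F=\langle\hat v(\cdot),\mathbf z\rangle$. By Lemma 4.2(1) and Chebyshev's inequality, over $\mathbf m$ and the $\mathbf e^i$,

$$\Pr\big[\langle\hat w(\mathbf m),\mathbf z\rangle<\bar F-\mathrm{sd}\,F\big]\le q/\theta+1/n_0. \tag{7}$$

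After clipping, a signed score $t$ has loss at most $\min\{\ell(t),L+1\}+e^{-L}$. Therefore

$$\mathbb E\mathcal R(\hat w)\le\mathbb EJ_1(\hat v)+(L+1)(q/\theta+1/n_0)+e^{-L}.$$

For small enough $c$, the last two terms total at most $\epsilon/4$. Combining this with (5) and (6) proves the theorem. □

For the hinge loss, the factor $\epsilon^3$ in the rate condition can be traded for a constant factor in the risk.

**Corollary 4.3.1.** Let $\ell$ be the hinge loss and let $q\le c'\delta^2/L^4$, for a small absolute constant $c'$. With the same resource bounds, one obtains expected misclassification rate at most

$$3\,\mathrm{OPT}(\delta)+\epsilon+O(qL/\delta^2)$$

on incomplete test inputs, and at most $3\,\mathrm{OPT}(\delta)+\epsilon$ on complete test inputs.

*Proof:* Take $\eta=1/56$ in the definition of $\theta$, and write $f=\max(f,1)-\ell(f)$. Apply Lemma 4.2(2) to $\max(f,1)$ and $1+4\ell(f)/\epsilon$, which both lie in $[1,e^L]$. This gives

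$$\mathrm{sd}\,g\le\eta\big(\mathbb E\max(f,1)+\mathbb E\ell(f)+\epsilon/4\big).$$

Hence $2(\bar g-28\,\mathrm{sd}\,g)\ge1-3\mathbb E\ell(f)-\epsilon/4$, and so $J_{28}(2u)\le3\,\mathrm{OPT}(\delta)+\epsilon/4$.

Run Algorithm 1 with radius $2B$. By Theorem 5.1 and (7), the error is at most $3\,\mathrm{OPT}(\delta)+3\epsilon/4+1/n_0+q/\theta$. For complete inputs, use (3) with test rate 0, which removes the last term. □

## 5 Efficient Training Procedure

The objective (4) has one vector variable for each of $2^d$ masks. However, its negative subgradient at $\mathbf s$ has the form

$$G(\mathbf s)=\mathbf s\odot\big(\mathbf b-A(v(\mathbf s)-\bar v)\big),\qquad\bar v=\mathbb E_{\mu_\theta}v,$$

where $\mathbf b$ and $A$ are weighted moments of $\mathbf z$ that do not depend on $\mathbf s$. One layer of (2) thus takes a gradient step for all patterns at once.

The difficulty is that the weights depend on the complete example. If one important entry is missing, an example with a huge score can look marginal. Even a rare mistake of this kind can dominate the moments. A median over independently masked copies would fix this, so we simulate such copies.

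**Parameters.** Set

$$\tau=\frac{\epsilon}{56},\quad R=1+\frac{4B^2}{\tau^2},\quad D=\frac{20B^2}{\tau},\quad\xi=\frac{\epsilon}{16BD},\quad\theta_1=\frac{\theta}{25600\log R},\quad n_0=\lceil6400R^2\rceil. \tag{8}$$

Let $k$ be the least power of two with $De^{-0.32(k-1)}\le\epsilon/8$. Let $r$ be the least integer with $0.6^r4^kD\le\xi/2$. Both are $O(L)$. Finally, set

$$n_1=\lceil(4D\,17^r/\xi)^2\rceil,\qquad T=\lceil\xi^{-2}\rceil,\qquad\gamma=B/(2D\sqrt T).$$

**Weights from $k$ copies.** Fix a rule $v$, an example $\mathbf z$ and masks $\mathbf m^1,\dots,\mathbf m^k$. For each $i<k$, independently thin $\mathbf m^i$ from rate $\theta_1$ to rate $\theta$, $n_0$ times. Let $F_i$ be the empirical mean of the resulting scores. Let $\sigma_i^2$ be $\tau^2$ plus their empirical variance, with divisor $n_0$. With $\ell'$ the right derivative, define

$$\zeta=\operatorname*{median}_{i<k}(F_i-3\sigma_i),\qquad\alpha=-\ell'(\zeta),\qquad\beta=\frac{14\,\alpha}{\operatorname*{median}_{i<k}\sigma_i}. \tag{9}$$

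Thus $0\le\alpha\le1$ and $0\le\beta\le14/\tau$. From the last mask, form

$$\hat z_j=\frac{m^k_jz_j}{\mu_{\theta_1}(m_j=1)},\qquad\hat Z_{jl}=\frac{m^k_jm^k_lz_jz_l}{\mu_{\theta_1}(m_j=m_l=1)}.$$

Both $\|\hat{\mathbf z}\|$ and $\|\hat Z\|_F$ are at most 2. Define the ideal moments by taking the $k$ masks **independent**, each with law $\mu_{\theta_1}$:

$$\mathbf b=\mathbb E[\alpha\hat{\mathbf z}]=\mathbb E[\alpha\mathbf z],\qquad A=\mathbb E[\beta\hat Z]=\mathbb E[\beta\mathbf z\mathbf z^\top]. \tag{10}$$

From now on, $G$ denotes the direction built from these moments.

**The mask tree.** Take a complete binary tree with $k$ leaves. Assign to height $i$ the rate $p_i$ defined by

$$\frac{p_i}{1-p_i}=4^{-i}\frac{\theta_1}{1-\theta_1}.$$

The leaves have rate $\theta_1$, and the root has rate at least $\theta_1/k^2$.

Fix $\rho\in[0,1]$. A node at height $i$ passes its mask to its two children as follows, independently over entries. A missing entry stays missing. For an observed entry, put $\pi_i=(1-p_{i-1})/(1-p_i)$. With probability $\rho$ the children share one Bernoulli$(\pi_i)$ bit, and otherwise they receive independent Bernoulli$(\pi_i)$ bits. Every leaf therefore uses only entries observed at the root.

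Let $\rho_i=i/(6r)$ for $0\le i\le r$. Let $\lambda_i$ be the Lagrange basis polynomials for these nodes, evaluated at $-1/3$.

> **Algorithm 1: Layerwise training**
>
> **Input:** $B,\epsilon,\theta$, and incomplete records.
>
> **Initialization:** $v_1=0$.
>
> **for** $t=1$ to $T$ **do**
> 1. Take $n_1$ fresh records and thin each to the root rate.
> 2. For each record and each $0\le i\le r$, grow a tree with parameter $\rho_i$. Compute $(\alpha\hat{\mathbf z},\beta\hat Z)$ from its leaves, using $v_t$.
> 3. Sum over $i$ with weights $\lambda_i$ and average over records, obtaining $(\hat{\mathbf b},\hat A)$.
> 4. Let $\mathbf a$ be the average of $v_t$ over $n_1$ fresh masks from $\mu_\theta$.
> 5. Add the layer $W_t=I-\gamma\hat A$, $\ \mathbf c_t=\gamma(\hat{\mathbf b}+\hat A\mathbf a)$.
>
> **Output:** $\hat v$ from (2).

**Theorem 5.1.** There is an absolute constant $c_0>0$ such that, if $0<\theta\le1/2$ and $q\le c_0\theta/L^3$, then for every rule $u$,

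$$\mathbb EJ_1(\hat v)\le J_{28}(u)+\epsilon/2.$$

Algorithm 1 uses $(B/\epsilon)^{O(1)}$ records and $d^2(B/\epsilon)^{O(1)}$ operations.

The proof uses three lemmas. The first shows that the ideal direction makes progress.

**Lemma 5.2.** For all rules $u$ and $v$,

$$\mathbb E_{\mathbf s\sim\mu_\theta}\langle G(\mathbf s),u(\mathbf s)-v(\mathbf s)\rangle\ge J_1(v)-J_{28}(u)-\epsilon/4.$$

*Proof:* Fix $\mathbf z$, let $F$ and $g$ be the scores of $v$ and $u$, and put $\sigma^2=\tau^2+\operatorname{Var}F$. The function $h=1+(F-\bar F)^2/\tau^2$ lies in $[1,R]$ and has mean $\sigma^2/\tau^2$. If $h_i$ is its empirical mean in copy $i$, then

$$\sigma_i^2=\tau^2h_i-(F_i-\bar F)^2.$$

Lemma 4.2(3) gives $\mathbb E|h_i-\mathbb Eh|\le\mathbb Eh/80+R/\sqrt{n_0}\le\mathbb Eh/40$. So $|h_i-\mathbb Eh|\le\mathbb Eh/2$ with probability at least $0.95$. By Lemma 4.2(1), $|F_i-\bar F|\le\sigma/2$ with probability at least $0.95$. On both events,

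$$\sigma/2\le\sigma_i\le2\sigma,\qquad\bar F-7\sigma\le F_i-3\sigma_i\le\bar F-\sigma. \tag{11}$$

By Hoeffding's inequality, both medians in (9) lie in these intervals, except with probability $e^{-0.32(k-1)}$.

Since $u(\mathbf s)-v(\mathbf s)$ is supported on $\mathbf s$, the left side of the lemma is the expectation of

$$P=\alpha(\bar g-\bar F)+\beta\big(\operatorname{Var}F-\operatorname{Cov}(F,g)\big).$$

Suppose the medians satisfy (11). Then $7\alpha/\sigma\le\beta\le28\alpha/\sigma$. Also, $\operatorname{Var}F/\sigma\ge\sigma-\tau$ and $\operatorname{Cov}(F,g)\le\sigma\,\mathrm{sd}\,g$. Hence

$$\begin{aligned}P&\ge\alpha\big(\bar g-28\,\mathrm{sd}\,g-(\bar F-7\sigma)\big)-7\tau\\&\ge\alpha(\bar g-28\,\mathrm{sd}\,g-\zeta)-7\tau\\&\ge\ell(\zeta)-\ell(\bar g-28\,\mathrm{sd}\,g)-7\tau\\&\ge\ell(\bar F-\mathrm{sd}\,F)-\ell(\bar g-28\,\mathrm{sd}\,g)-\epsilon/8.\end{aligned}$$

The third line is convexity, and the fourth uses $\zeta\le\bar F-\sigma$.

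On the exceptional event, $P\ge-2B-14B^2/\tau$, while the last line is at most $1+2B$. The inequality then fails by at most $D$. By the choice of $k$, this costs at most $\epsilon/8$ in expectation. □

The second lemma shows that the tree simulates independent copies.

**Lemma 5.3.** Let $f_1,\dots,f_k$ be functions of a mask with $|f_i|\le1$. Draw the root mask at the root rate, and let $\Phi(\rho)=\mathbb E\prod_if_i(\mathbf m^i)$ for the leaves of the tree with parameter $\rho$. Then

$$\Big|\sum_{i=0}^r\lambda_i\Phi(\rho_i)-\prod_{i=1}^k\mathbb E_{\mu_{\theta_1}}f_i\Big|\le0.6^r,\qquad\sum_{i=0}^r|\lambda_i|\le17^r.$$

*Proof:* Consider a node at height $i$ with mask $\mathbf m$ and children $\mathbf s,\mathbf s'$. Expand $f$ and $g$ in the real orthonormal product basis for Bernoulli$(\pi_i)$ bits on the observed entries of $\mathbf m$. Then

$$(f*g)(\mathbf m):=\mathbb E[f(\mathbf s)g(\mathbf s')\mid\mathbf m]=\sum_{I\subseteq\mathbf m}\rho^{|I|}\hat f_{\mathbf m}(I)\hat g_{\mathbf m}(I). \tag{12}$$

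Use the right side to define $*$ for complex $\rho$, $f$ and $g$. For $|\rho|\le1$, Cauchy–Schwarz and Parseval give $\|f*g\|_\infty\le\|f\|_\infty\|g\|_\infty$. The function $\Phi$ is obtained by nesting $*$ along the tree and averaging at the root. It is therefore a polynomial in $\rho$ with $|\Phi|\le1$ on the closed unit disc.

Next take $\rho=-1/3$ and average (12) over $\mathbf m\sim\mu_{p_i}$. The children then have a signed joint law that is a product over entries. For one entry, this law has mass 1, both first moments equal $1-p_{i-1}$, and the mixed moment is

$$(1-p_{i-1})\big(\pi_i-\tfrac13(1-\pi_i)\big).$$

With $o=p_{i-1}/(1-p_{i-1})$ we have $\pi_i=(1+o/4)/(1+o)$. The second factor thus equals $1/(1+o)=1-p_{i-1}$. These four moments determine a signed law on two bits, so the children are exactly independent:

$$\mathbb E_{\mu_{p_i}}(f*g)=\mathbb E_{\mu_{p_{i-1}}}f\cdot\mathbb E_{\mu_{p_{i-1}}}g.$$

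Induction on the height gives $\Phi(-1/3)=\prod_i\mathbb E_{\mu_{\theta_1}}f_i$.

Hermite's remainder formula at $x=-1/3$ reads

$$\Phi(x)-\sum_i\lambda_i\Phi(\rho_i)=\frac1{2\pi\mathrm i}\oint_{|\omega|=1}\frac{\Phi(\omega)}{\omega-x}\prod_{i=0}^r\frac{x-\rho_i}{\omega-\rho_i}\,d\omega.$$

Here $|x-\rho_i|\le1/2$, $|\omega-\rho_i|\ge5/6$ and $|\omega-x|\ge2/3$. The remainder is at most $1.5\cdot0.6^{r+1}\le0.6^r$.

Finally, $|\lambda_i|\le(3r)^r/(i!\,(r-i)!)$. These bounds sum to $(6r)^r/r!\le17^r$. □

**Lemma 5.4.** Given the earlier rounds, each of $\|\hat{\mathbf b}-\mathbf b\|$, $\|\hat A-A\|_F$ and $\|\mathbf a-\bar v_t\|$ has root mean square at most $\xi$.

*Proof:* There is a measure $\nu$ of mass at most 1 with $-\ell'(x)=\int\mathbf 1[x<s]\,\nu(ds)$. Also, $1/x=\int_\tau^\infty\mathbf 1[x<s']\,ds'/s'^2$ for $x\ge\tau$. So $\beta$ is a mixture, of total mass at most $14/\tau$, of the functions

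$$\mathbf 1[\zeta<s]\cdot\mathbf 1[\operatorname{median}\sigma_i<s'].$$

Enumerate the outcomes of the two comparisons in each copy. This writes each such function as a sum of at most $4^{k-1}$ products, with one indicator per copy.

Fix $\mathbf z$, which is independent of the root mask. Given the leaves, the copies use independent thinnings. Averaging over these thinnings turns each product into $\prod_{i<k}f_i(\mathbf m^i)$ with $0\le f_i\le1$.

For a matrix $U$ with $\|U\|_F=1$, put $f_k=\langle U,\hat Z\rangle/2$. Apply Lemma 5.3 to every product and average over $\mathbf z$. This gives

$$|\langle U,\mathbb E\hat A-A\rangle|\le(28/\tau)\,4^{k-1}0.6^r\le\xi/2.$$

The same argument bounds the bias of $\hat{\mathbf b}$.

Each record contributes a term of norm at most $2D\,17^r$, so the sampling error of either estimate is at most $\xi/2$ in root mean square. The error of $\mathbf a$ is at most $B/\sqrt{n_1}\le\xi$ in the same sense. □

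*Proof of Theorem 5.1:* Since $k$ and $\log R$ are $O(L)$, a small enough $c_0$ ensures $q\le\theta_1/k^2$. Step 1 is therefore possible.

Layer $t$ computes $v_{t+1}=\Pi(v_t+\gamma\hat G_t)$, where

$$\hat G_t(\mathbf s)=\mathbf s\odot\big(\hat{\mathbf b}-\hat A(v_t(\mathbf s)-\mathbf a)\big).$$

Projection preserves supports, so every $v_t$ is a rule. Let $G_t$ be the ideal direction at $v_t$. For every mask,

$$\|\hat G_t-G_t\|\le\|\hat{\mathbf b}-\mathbf b\|+2B\|\hat A-A\|_F+\frac{14}{\tau}\|\mathbf a-\bar v_t\|.$$

By Lemma 5.4, this has root mean square at most $D\xi$. Since $\|G_t\|\le1+28B/\tau\le1.5D$, the root mean square of $\|\hat G_t\|$ is at most $2D$.

Projection does not increase the distance to $u(\mathbf s)$. Expanding $\|v_{t+1}-u\|^2$ and telescoping gives

$$\frac1T\sum_{t=1}^T\mathbb E\langle\hat G_t,u-v_t\rangle\le\frac{B^2}{2\gamma T}+2\gamma D^2=\frac{2BD}{\sqrt T}\le\frac\epsilon8,$$

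where the expectation includes $\mathbf s\sim\mu_\theta$. Replacing $\hat G_t$ by $G_t$ costs at most $2BD\xi=\epsilon/8$. Lemma 5.2 now gives

$$\frac1T\sum_{t=1}^T\mathbb EJ_1(v_t)\le J_{28}(u)+\epsilon/2.$$

Convexity of $J_1$ proves the inequality. The resource bounds are counted next. □

**Computational Complexity.** All of $n_0$, $n_1$ and $T$ are $e^{O(L)}=(B/\epsilon)^{O(1)}$. Training uses $Tn_1$ records. Each record requires at most $(r+1)kn_0$ evaluations of the current rule, and each evaluation costs $O(Td^2)$ operations. A prediction costs $O(n_0Td^2)$ operations. We count real arithmetic, biased coin flips and evaluations of $\ell'$ at unit cost.

## 6 Comparison with Dictionaries of Fixed Degree

A dictionary of degree $t$ predicts with the sign of $\sum_jm_jw_j(\mathbf m)x_j$, where each $w_j$ is a polynomial of degree at most $t$ [2]. The linear model of [1] has degree 1, whatever its rank.

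**Proposition 6.1.** Fix $t$. There is a sequence of problems with $d\to\infty$, $B\le d^4$ and $q\log^4B\to0$ in which the hinge risk $\mathrm{OPT}(1/2)$ tends to 0. On these problems, every dictionary of degree $t$ has misclassification rate at least $1/2-o(1)$.

For any fixed $\epsilon$, Theorem 4.3 gives error at most $\epsilon+o(1)$ on the same problems, in time polynomial in $d$.

*Proof:* Let $b\to\infty$, $q=2^{-b}$ and $K=2^{b^3}$. Use groups $0,\dots,K$, each with $b^4$ features. Put

$$N=(t+2)b^4,\qquad\Lambda=(2N+1)^{t+1},\qquad\kappa=2^{-t-3}/\Lambda.$$

Let $y$ be a uniform sign, and let $\nu_1,\dots,\nu_K$ be uniform on $[-1,1]$, all independent. Every feature in group $i\ge1$ equals $\nu_i$. Every feature in group 0 equals $y\kappa/K-\sum_i\nu_i$. Divide all features by $(K+1)\sqrt d$, so that $\|\mathbf x\|\le1$.

If each group has an observed member, equal weights on one member per group give the score $y$. For large $b$, this weight vector has norm $B\le d^4$. Hence $\mathrm{OPT}(1/2)\le(K+1)2^{-b^4}\to0$, and $\log B=O(b^3)$.

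For a dictionary, let $S_i(\mathbf m)=\sum_{j\in\text{group }i}m_jw_j(\mathbf m)$, which has degree at most $t+1$. Its score is a positive multiple of

$$y\kappa S_0/K+\sum_{i\ge1}(S_i-S_0)\nu_i.$$

Let $E$ be the set of masks with $\sum_i(S_i-S_0)^2<\kappa^2S_0^2$. Outside $E$, some noise coefficient has absolute value at least $\kappa|S_0|/\sqrt K$. The noise is symmetric and each $\nu_i$ is uniform, so the error on such a mask is at least $1/2-1/\sqrt K$. It remains to show that $\mu_q(E)\to0$.

Form $\lfloor K/(t+2)\rfloor$ disjoint blocks, each of $t+2$ groups with positive index. Fix a block and the mask outside it. Let $\mathcal N$ be the set of completions with at most $t+1$ entries missing in the block. We claim that $\mathcal N\not\subseteq E$.

Suppose otherwise, and put $M=\max_{\mathcal N}|S_0|>0$. By Möbius inversion, a polynomial of degree at most $t+1$ is bounded on all completions by $\Lambda$ times its largest absolute value on $\mathcal N$. Thus $|S_i-S_0|\le\Lambda\kappa M$ on all completions. In particular, $|S_0|\le\Lambda\kappa M$ whenever a group of the block is wholly missing.

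Every monomial of $S_0$ avoids one of the $t+2$ groups. So the alternating sum of $S_0$, over all ways of blanking groups of the block, is zero. It follows that $M\le2^{t+2}\Lambda\kappa M=M/2$, a contradiction.

For large $b$, each completion in $\mathcal N$ has probability at least $q^{t+1}/2$. Resampling any one block therefore changes $\mathbf 1_E$ with probability at least $\mu_q(E)q^{t+1}/2$.

Encode each mask entry as the OR of $b$ uniform bits. Then $\mathbf 1_E$ is a polynomial threshold function of degree $\Delta\le2(t+1)b$ on $n=bd$ bits. By [18], such a function has total influence at most $2^{O(\Delta)}(\log n)\,n^{1-1/(4\Delta+2)}$. The probability of a change under resampling a block is at most the sum of the influences of its bits. Summing over blocks gives $\mu_q(E)\le2^{O(b)-\Omega(b^2)}\to0$. □

## 7 Conclusion and Future Work

A stack of mask-dependent affine layers can be trained in polynomial time to match a separate classifier for every pattern at missing rate $\delta$. This holds for every bounded data distribution, provided entries are missing independently and completely at random, at a known rate of at most $c\epsilon^3\delta^2/L^4$. Dictionaries of fixed degree can fail completely in this range.

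Two questions remain open. The first is whether polynomial time is possible at a constant missing rate independent of $B$, where Lemma 4.2(2) no longer makes the oracle's relative variance small. The second is whether the gap between the learner's rate and the oracle's can be removed.
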